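\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Power Allocation over Identical Gilbert-Elliott Channels:
Decision Regions Can Be Disconnected, but Are Star-Shaped under Weak Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit power allocation over $N$ identical Gilbert-Elliott channels that
are observed only when used. The main theorem of Li, Tang and Krishnamachari
asserts that, for three channels, each action is optimal on a single connected
region of the belief cube, attached to a vertex. We show that this statement
is false, so no proof of it at full strength exists. For every $N\ge2$ and
every discount factor in $(0,1)$, there are channels and rewards satisfying
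their assumptions for which the region of the action that uses all channels is
disconnected. We also give a short proof of a corrected theorem. If the product
of the discount factor and the channel memory is at most an explicit bound
determined by $N$ and the rewards, then every region is star-shaped about its
vertex, and hence simply connected. The symmetry of the regions and the
thresholds on the edges of the cube need no extra assumption.
\end{abstract}

\section{Introduction}

A transmitter that divides its power among fading channels must often choose
before it knows which of them are good. When the channels have memory, a
transmission yields both data and information about the next slot. An optimal
policy weighs the two, and it is described by its decision regions: the sets of
beliefs at which each action is best. It is natural to hope that these regions
have a simple shape.

Laourine and Tong \cite{LT} studied the choice among three transmission schemes
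on one Gilbert-Elliott channel. Tang, Mansourifard and Krishnamachari
\cite{TMK} treated power allocation over two channels, and Jiang, Tang and
Krishnamachari \cite{JTK} added a penalty and an idle action. The work closest
to ours is that of Li, Tang and Krishnamachari \cite{LTK}, whose $N$-channel
model we use. Their main result \cite[Theorem~3]{LTK} says that for $N=3$ each
decision region is a ``simple connected region'' containing the corresponding
vertex of the belief cube. It is deduced from the claim that the regions are
contiguous along every coordinate \cite[Theorem~1]{LTK}.

Both arguments depend on \cite[Lemma~1]{LTK}, according to which the value of
an action is affine even in the belief of a channel that it does not use. The
proof of that lemma treats the best action in the next slot as fixed. That
action varies with the belief, so only convexity follows. We show that the
lemma and both theorems fail. Disconnected regions are known in other partially
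observable Markov decision processes (POMDPs), notably the quality control
model of Ross \cite{Ross71}, but we know of no earlier example in this one.

This paper has three contributions. (1) We prove, for all $N\ge2$, the
symmetry, the vertex and edge structure, and contiguity along used channels
(Theorem~\ref{th:basic}). (2) Under an added weak-memory hypothesis, we prove
by a single estimate that the regions are star-shaped (Theorem~\ref{th:star}).
The proof needs no contiguity, symmetry or subdivision of the cube. (3) We show
that without an added hypothesis a region can be disconnected
(Theorem~\ref{th:cut}). The case $N=3$ refutes \cite[Theorem~3]{LTK}, whether
it is read as ``connected'' or as ``simply connected'', and the case $N=2$
refutes \cite[Theorem~3]{JTK}. Section~\ref{sec:num} gives an explicit
three-channel system in which contiguity fails as well.

\section{Problem Formulation}

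\subsection{Channel model and assumptions}

There are $N\ge2$ independent channels, each a Markov chain on the states good
and bad. A channel is good with probability $\lambda_1$ after a good slot and
$\lambda_0$ after a bad slot, where $0\le\lambda_0\le\lambda_1\le1$. We call
$\sigma=\lambda_1-\lambda_0$ the \emph{memory}.

An action is a subset $a$ of $F=\{1,\dots,N\}$, namely the channels that share
the power. If $|a|=k$, each good channel in $a$ earns $R_k$ and each bad one
costs $C_k$. We call the rewards \emph{admissible} if they satisfy the
assumptions of \cite{LTK}: $0<C_k<R_k$ for $1\le k\le N$, and for $1\le k<N$,
\begin{equation}\label{eq:adm}
\begin{aligned}
R_{k+1}&<R_k, & kR_k&<(k+1)R_{k+1},\\
C_{k+1}&<C_k, & kC_k&<(k+1)C_{k+1}.
\end{aligned}
\end{equation}
Rewards are admissible unless we say otherwise. Put $R_0=C_0=0$ and
$D_k=R_k+C_k$.

\subsection{Formulation as a partially observable Markov decision problem}

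The belief $\p\in[0,1]^N$ lists the probabilities $p_j$ that the channels are
good in the current slot. We write $q_j=1-p_j$, and $v_a$ for the vertex of the
cube that is the indicator vector of $a$. The expected immediate reward is
\begin{equation}
g_a(\p)=\sum_{j\in a}\bigl(p_jR_{|a|}-q_jC_{|a|}\bigr).
\end{equation}
Only used channels are observed. The next belief $Y^a(\p)$ therefore has
independent coordinates, given as follows. For $j\in a$, coordinate $j$ is
$\lambda_1$ with probability $p_j$ and $\lambda_0$ otherwise. For $j\notin a$,
it is $T(p_j)=\lambda_0+\sigma p_j$.

For a discount factor $0\le\beta<1$, the Bellman equation is
\begin{equation}\label{eq:bell}
\begin{gathered}
V=\max_aV_a,\qquad V_a=g_a+H_a,\\
H_a(\p)=\beta\,\mathbb{E}\,V\bigl(Y^a(\p)\bigr).
\end{gathered}
\end{equation}
We use one standard fact \cite[Ch.~6]{Ross70}: the optimal expected discounted
reward $V$ is the unique bounded solution of \eqref{eq:bell}, and value
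iteration started at $0$ converges to it uniformly.

\section{Structure of the Optimal Policy}

We first collect the properties of $V$, then prove the positive results on the
decision regions, and finally construct the counterexamples.

\subsection{Properties of the value function}

Throughout, a \emph{slope} is a difference quotient along one coordinate. Define
\begin{equation}
L=\frac{D_1}{1-\beta\sigma},\qquad \eta=\beta\sigma L.
\end{equation}
The first lemma uses the usual induction on the horizon. Its convexity part
goes back to Smallwood and Sondik \cite{SS}.

\begin{lemma}\label{le:val}
For any rewards with $0\le D_k\le D_1$ for all $k$, admissible or not, the
following hold.
\begin{enumerate}
\item[(i)] $V$ and $H_a$ are convex in each $p_j$, and $H_a$ is affine in $p_j$
if $j\in a$.
\item[(ii)] The slopes of $V$ lie in $[0,L]$, and those of $H_a$ lie in
$[0,\eta]$.
\item[(iii)] $H_a\le H_{a\cup\{j\}}$, with equality if $p_j\in\{0,1\}$.
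\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be convex in each coordinate, with slopes in $[0,L]$. Condition on the
coordinates of $Y^a(\p)$ other than $j$, whose law does not depend on $p_j$,
and omit them from the notation. The conditional mean of $U(Y^a(\p))$ is
\[
\begin{cases}
p_jU(\lambda_1)+q_jU(\lambda_0)&\text{if }j\in a,\\
U(p_j\lambda_1+q_j\lambda_0)&\text{if }j\notin a.
\end{cases}
\]
The first expression is affine in $p_j$, the second is convex, and both have
slopes in $[0,\sigma L]$. The first is at least the second, with equality at
$p_j=0,1$. Hence $\max_a\{g_a+\beta\,\mathbb{E}\,U(Y^a)\}$ is again convex in
each coordinate, with slopes in $[0,D_1+\beta\sigma L]=[0,L]$. By value
iteration $V$ has these two properties. Taking $U=V$ gives the claims
about $H_a$.
\end{proof}

\begin{lemma}\label{le:add}
For $j\notin a$, the function $V_{a\cup\{j\}}-V_a$ is concave in $p_j$,
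negative when $p_j=0$, and positive when $p_j=1$.
\end{lemma}

\begin{proof}
Concavity follows from Lemma~\ref{le:val}(i). At $p_j=0$ and $p_j=1$ the $H$
terms cancel by Lemma~\ref{le:val}(iii). With $k=|a|$, the remaining
differences are, respectively,
\begin{gather*}
kC_k-(k+1)C_{k+1}-(D_k-D_{k+1})\sum_{i\in a}p_i<0,\\
(k+1)R_{k+1}-kR_k+(D_k-D_{k+1})\sum_{i\in a}q_i>0.
\end{gather*}
The signs follow from admissibility, the sums being empty when $k=0$.
\end{proof}

\subsection{Properties of the decision regions}

The decision region of $a$ is $\Phi_a=\{\p:V_a(\p)=V(\p)\}$.

\begin{definition}
A region is \emph{contiguous along $p_j$} if it meets each line parallel to the
$p_j$ axis in a convex set. It is \emph{star-shaped about $v$} if it contains
$v$ and the segment from each of its points to $v$.
\end{definition}

The next theorem gathers structural claims of \cite{LTK} that need no added
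hypothesis. Part (iv) uses the argument of \cite[Theorem~1]{TMK}, which is
stated there only for used channels.

\begin{theorem}\label{th:basic}
For all admissible rewards, $\lambda_0\le\lambda_1$ and $0\le\beta<1$, the
following hold.
\begin{enumerate}
\item[(i)] A permutation $\tau$ of the channels maps $\Phi_a$ onto
$\Phi_{\tau(a)}$.
\item[(ii)] The only optimal action at $v_a$ is $a$.
\item[(iii)] For $j\notin a$, the edge from $v_a$ to $v_{a\cup\{j\}}$ has a
threshold in $(0,1)$. Below it only $a$ is optimal, and above it only
$a\cup\{j\}$ is optimal.
\item[(iv)] $\Phi_a$ is contiguous along $p_j$ for every $j\in a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Equation \eqref{eq:bell} is invariant under relabeling and has a unique bounded
solution, which gives (i). By Lemma~\ref{le:add}, an optimal action uses every
channel of belief $1$ and none of belief $0$. This proves (ii) and leaves two
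candidates on the edge in (iii). The difference of their values is continuous,
concave, negative at $0$ and positive at $1$, so it has exactly one zero.
Finally, for $j\in a$ the function $V-V_a$ is nonnegative and convex in $p_j$,
so its zeros on a line parallel to that axis form a convex set.
\end{proof}

Define the margin of $a$ at its own vertex by
\begin{equation}
\gamma_a=\min_{b\ne a}\,\bigl(g_a(v_a)-g_b(v_a)\bigr).
\end{equation}
It depends only on the rewards. All the $H_b$ agree at a vertex by
Lemma~\ref{le:val}(iii), so $\gamma_a>0$ by Theorem~\ref{th:basic}(ii). We can
now state the corrected form of \cite[Theorem~3]{LTK}.

\begin{theorem}\label{th:star}
Suppose that the rewards are admissible and $N\eta\le\gamma_a$, that is,
\begin{equation}\label{eq:weak}
\beta(\lambda_1-\lambda_0)\le\frac{\gamma_a}{\gamma_a+N(R_1+C_1)}.
\end{equation}
Then $\Phi_a$ is star-shaped about $v_a$. In particular, it is connected and
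simply connected.
\end{theorem}

\begin{proof}
Take $\p\in\Phi_a$, $b\ne a$ and $t\in[0,1]$, and put $\p_t=(1-t)\p+tv_a$. By
Lemma~\ref{le:val}, the function $K=H_a-H_b$ has slopes in $[-\eta,\eta]$ and
vanishes at every vertex. If $w$ is the vertex opposite $v_a$, then
\begin{align*}
&K(\p_t)-(1-t)K(\p)\\
&\quad=[K(\p_t)-K(\p)]+t[K(\p)-K(w)]\\
&\quad\ge-t\eta\bigl(\|\p-v_a\|_1+\|\p-w\|_1\bigr)=-tN\eta.
\end{align*}
Adding the affine function $g_a-g_b$ gives
\[
(V_a-V_b)(\p_t)\ge(1-t)(V_a-V_b)(\p)+t(\gamma_a-N\eta).
\]
Both terms on the right are nonnegative. As $b$ was arbitrary,
$\p_t\in\Phi_a$.
\end{proof}

\subsection{Disconnected decision regions}

We choose rewards so that, near the diagonal, a penalty linear in the $q_i$
discourages the use of the last channel. Observing that channel will help only
when all the others are bad, a gain proportional to $q_1\cdots q_N$. The gain
wins at the center of the cube and the penalty wins closer to $v_F$. Yet $F$ is
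optimal at $v_F$ itself.

Let $0<\kappa\le c$, put $\delta=3^{1-N}\kappa$ and $d=1+c$, and assume
$c+\delta<1$. For $\eps\ge0$ define
\begin{equation}\label{eq:rew}
R_k=\frac1k+\eps,\qquad
C_k=\begin{cases}c/k+\eps,&k<N,\\(c+\delta)/N+\eps,&k=N.\end{cases}
\end{equation}
Since $(N-1)\delta<c$, these rewards are admissible for every $\eps>0$. Let
$\bar q_a$ be the mean of $q_i$ over $i\in a$. For $\eps=0$ the immediate
rewards are $g^0_\emptyset=0$ and
\begin{equation}\label{eq:g0}
\begin{aligned}
g^0_a&=1-d\,\bar q_a\qquad(a\ne\emptyset,F),\\
g^0_F&=1-(d+\delta)\,\bar q_F.
\end{aligned}
\end{equation}
In general $|g_a-g_a^0|\le N\eps$. Finally, put
\[
\mu=\tfrac14\kappa\,(3^{1-N}-4^{1-N})>0.
\]

\begin{lemma}\label{le:cut}
Take the rewards \eqref{eq:rew} with $\eps>0$. Suppose that for all $j$ and all
$\p\in[\frac12,1]^N$,
\begin{equation}\label{eq:info}
\bigl|H_F(\p)-H_{F\setminus\{j\}}(\p)-\kappa\,q_1\cdots q_N\bigr|\le\xi,
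\end{equation}
where $\xi+2N\eps<\mu$. Then $\Phi_F$ contains $(\frac12,\dots,\frac12)$ and
$(1,\dots,1)$, but no point with $\min_ip_i=\frac34$. Hence $\Phi_F$ is
disconnected.
\end{lemma}

\begin{proof}
The vertex lies in $\Phi_F$ by Theorem~\ref{th:basic}(ii). At the center, take
$a\ne F$ and $j\notin a$. Then $g_a^0\le1-d/2=g_F^0+\delta/2$, and
$H_a\le H_{F\setminus\{j\}}$ by Lemma~\ref{le:val}(iii). Thus
\begin{align*}
V_F-V_a&>\kappa2^{-N}-\delta/2-\mu\\
&=\tfrac14\kappa\,(2^{2-N}-3^{2-N}+4^{1-N})>0.
\end{align*}
Now suppose $q_j=\max_iq_i=\frac14$. Put $b=F\setminus\{j\}$ and
$s=\frac14-\bar q_b\ge0$. By \eqref{eq:g0},
\[
g_F^0-g_b^0=-\frac\delta4-\frac sN\bigl(d-(N-1)\delta\bigr)\le-\frac\delta4.
\]
Therefore $V_F-V_b<-\delta/4+\kappa4^{-N}+\mu=0$. On $\Phi_F$, the continuous
function $\min_ip_i$ takes the values $\frac12$ and $1$ but not $\frac34$, so
$\Phi_F$ is disconnected.
\end{proof}

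To verify \eqref{eq:info}, we compare with channels that never change state.
Fix $0<\beta<1$, $c=\frac12$ and $\kappa=\beta/2$. The \emph{frozen system} has
$\lambda_0=0$, $\lambda_1=1$ and $\eps=0$, and its functions carry a
superscript $0$. It serves only for comparison. Lemma~\ref{le:val} applies to
it, although its rewards are not admissible.

\begin{lemma}\label{le:frozen}
With $c=\frac12$ and $\kappa=\beta/2$, the following hold.
\begin{enumerate}
\item[(i)] $H_F^0-H^0_{F\setminus\{j\}}=\kappa\,q_1\cdots q_N$ on
$[\frac12,1]^N$.
\item[(ii)] For the rewards \eqref{eq:rew} and channels with
$\lambda_0\le\eps$ and $\lambda_1\ge1-\eps$, we have $|V_a-V_a^0|\le\rho$ and
$|H_a-H_a^0|\le\rho-N\eps$ everywhere, where
\[
\rho=\frac{(2+\beta)N\eps}{2(1-\beta)^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) No slot pays more than $1$, and a channel known to be good pays $1$ forever
when used alone. So $V^0=1/(1-\beta)$ whenever some coordinate equals $1$. Also
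$V^0(0,\dots,0)=0$.

Suppose that coordinate $j$ is $x\ge\frac12$ and all others are $0$. The action
$\{j\}$ maximizes $g_a^0$ by \eqref{eq:g0}, and it maximizes $H_a^0$ by
Lemma~\ref{le:val}(iii). Hence
\begin{equation}\label{eq:one}
V^0(0,\dots,x,\dots,0)=\frac{x}{1-\beta}-c(1-x).
\end{equation}
Now compare $F$ with $F\setminus\{j\}$, conditioning on the states of the
channels other than $j$. If one of them is good, both actions lead to the value
$1/(1-\beta)$. Otherwise, which has probability $\prod_{i\ne j}q_i$, action $F$
leads to the expected value $p_j/(1-\beta)$. By \eqref{eq:one}, action
$F\setminus\{j\}$ leads to $cq_j$ less. Multiplying by $\beta$ proves (i).

(ii) Let $\Delta=\max_a\|V_a-V_a^0\|_\infty$, so that
$\|V-V^0\|_\infty\le\Delta$. Given the same belief, action and observations,
the next beliefs in the two systems differ by at most $\eps$ in each
coordinate. The slopes of $V^0$ lie in $[0,L^0]$, where $L^0=3/(2-2\beta)$.
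Consequently
\begin{align*}
|H_a-H_a^0|&\le\beta\Delta+\beta N\eps L^0,\\
\Delta&\le N\eps+\beta\Delta+\beta N\eps L^0.
\end{align*}
Since $\rho=N\eps+\beta\rho+\beta N\eps L^0$, both bounds follow.
\end{proof}

\begin{theorem}\label{th:cut}
Let $N\ge2$. In each of the following cases there are admissible rewards for
which $\Phi_F$ is disconnected.
\begin{enumerate}
\item[(a)] The discount factor $\beta\in(0,1)$ is arbitrary, and $\lambda_0$ and
$1-\lambda_1$ are small enough in terms of $N$ and $\beta$.
\item[(b)] The channel satisfies $\lambda_0<\min\{\lambda_1,\frac12\}$, and
$\beta>0$ is small enough in terms of $N$, $\lambda_0$ and $\lambda_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $c=\frac12$, $\kappa=\beta/2$, and $\eps>0$ so small that
$2\rho<\mu$. If $\lambda_0\le\eps$ and $\lambda_1\ge1-\eps$, then
Lemma~\ref{le:frozen} gives \eqref{eq:info} with $\xi=2\rho-2N\eps$. So
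Lemma~\ref{le:cut} applies.

(b) Fix $c\in(0,1)$ with $\lambda_0<c/(1+c)\le T(\frac12)$. Take
$\kappa=\beta(c-d\lambda_0)$ and $\eps=\beta^2$. Then $0<\kappa\le c$, and
$c+\delta<1$ for small $\beta$. Put $h(x)=\max\{0,dx-c\}$. By \eqref{eq:g0},
$\max_ag_a^0(\p)=h(\max_ip_i)$. As $\beta\to0$ the function $V$ stays bounded,
so $V(\p)=h(\max_ip_i)+O(\beta)$ uniformly in $\p$.

Condition again on the channels other than $j$. If one of them is good, the
largest next belief is $\lambda_1$ under both $F$ and $F\setminus\{j\}$.
Otherwise it is the belief of channel $j$. Up to a uniform error $O(\beta^2)$,
the difference $H_F-H_{F\setminus\{j\}}$ therefore equals
\[
\beta\,\bigl[p_jh(\lambda_1)+q_jh(\lambda_0)-h(T(p_j))\bigr]\prod_{i\ne j}q_i.
\]
For $p_j\ge\frac12$ the bracket is $q_j(c-d\lambda_0)$, by the choice of $c$.
Thus \eqref{eq:info} holds with $\xi+2N\eps=O(\beta^2)$. Since $\mu$ is a fixed
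positive multiple of $\beta$, Lemma~\ref{le:cut} applies for small $\beta$.
\end{proof}

Case (a) also limits any improvement of Theorem~\ref{th:star}. For
$\beta\le\frac12$ we have $\rho\le5N\eps$, so we may take $\eps=\mu/(11N)$,
which is proportional to $\beta$. Then $\gamma_F=\eps$ and $\eta\le4\beta$.
Hence there is a constant $M_N$, depending only on $N$, such that
$\eta\le M_N\gamma_F$ does not imply that $\Phi_F$ is connected, however small
$\beta>0$ is.

\section{A Numerical Example over Three Channels}\label{sec:num}

Take $N=3$, $\beta=\frac12$, $\eps=10^{-5}$, $\lambda_0=\eps$,
$\lambda_1=1-\eps$ and
\begin{equation}\label{eq:ex}
\begin{aligned}
(R_1,R_2,R_3)&=\bigl(1+\eps,\ \tfrac12+\eps,\ \tfrac13+\eps\bigr),\\
(C_1,C_2,C_3)&=\bigl(\tfrac12+\eps,\ \tfrac14+\eps,\ \tfrac{19}{108}+\eps\bigr).
\end{aligned}
\end{equation}
This is case (a) with $\kappa=\frac14$, $\delta=\frac1{36}$ and
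$2\rho=3\cdot10^{-4}<\mu=\frac7{2304}$. The region $\Phi_F$, written
$\Phi_{(1,1,1)}$ in \cite{LTK}, thus contains $(\frac12,\frac12,\frac12)$ and
$(1,1,1)$ in different components.

The same system violates contiguity along an unused channel. We compute in the
frozen system and then apply Lemma~\ref{le:frozen}(ii). Consider first the
belief $(0,1-x,1-y)$ with $x,y\le\frac12$. Adding the bad channel to an action
lowers $g^0$ and leaves $H^0$ unchanged, and idling is worse than using
channel~2. Comparing the three remaining actions by means of \eqref{eq:one}
gives $V^0=2-u(x,y)$, where
\[
u(x,y)=\min\bigl\{\tfrac32\min(x,y)+\tfrac54xy,\ \tfrac34(x+y)+xy\bigr\}.
\]
Put $\ell_a=2-V_a^0$, so that the best action has the least $\ell_a$. For
$\p\in[\frac12,1]^3$ and $\{i,j,k\}=F$, equation \eqref{eq:bell} gives
$\ell_\emptyset\ge1$ and
\begin{align*}
\ell_{\{i\}}&=\tfrac12q_i\bigl(3+u(q_j,q_k)\bigr),\\
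\ell_{\{i,j\}}&=\tfrac34(q_i+q_j)+\tfrac54q_1q_2q_3,\\
\ell_F&=\tfrac{55}{108}(q_1+q_2+q_3)+q_1q_2q_3.
\end{align*}
Let $(q_1,q_2,q_3)=(0.21,0.25,z)$ with $0.25\le z\le0.5$. Then $\ell_{\{1,3\}}$
and $\ell_{\{2,3\}}$ are at least $\ell_{\{1,2\}}$, while $\ell_\emptyset$,
$\ell_{\{2\}}$, $\ell_{\{3\}}$ and $\ell_F$ all exceed $0.374$. The other two
actions have the following exact values.
\[
\begin{array}{l|lll}
z&u(0.25,z)&\ell_{\{1\}}&\ell_{\{1,2\}}\\\hline
0.25&0.4375&0.3609375&0.36140625\\
0.27&0.4575&0.3630375&0.36271875\\
0.50&0.53125&0.37078125&0.3778125
\end{array}
\]
Action $\{1\}$ beats all others in the first and last rows, and loses to
$\{1,2\}$ in the middle row. Every margin exceeds $2\rho$, so these comparisons
also hold for the system \eqref{eq:ex}. Hence $\Phi_{\{1\}}$ contains
$(0.79,0.75,p_3)$ for $p_3=0.5$ and $p_3=0.75$, but not for $p_3=0.73$. This
refutes \cite[Theorem~1]{LTK}. It also refutes \cite[Lemma~1]{LTK}: if
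$V_{\{1\}}$ were affine in $p_3$, the proof of Theorem~\ref{th:basic}(iv) would
give contiguity along $p_3$.

For comparison, the main simulation in \cite{LTK} has rewards $(3,2,1.78)$ and
penalties $(1.5,1,0.89)$. The margins $\gamma_a$ for $|a|=0,1,2,3$ are $1.5$,
$2$, $1$ and $1.34$. With these rewards, Theorem~\ref{th:star} makes all eight
regions star-shaped when $\beta\sigma\le\frac2{29}$. That simulation has
$\beta\sigma=0.72$, so our results neither prove nor contradict the
connectedness seen in its plots.

\section{Conclusion}

Under the assumptions of \cite{LTK}, the decision regions are symmetric,
contain their vertices, divide each edge at one threshold, and are contiguous
along used channels. They need not be connected, or contiguous along unused
channels. The main theorem of \cite{LTK} therefore needs a further hypothesis,
and under the weak-memory condition \eqref{eq:weak} it has a short proof for
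every $N\ge2$. We leave open whether the regions other than $\Phi_F$ can be
disconnected, and whether a condition on the rewards alone, such as $R_k=2C_k$,
ensures connectedness for all channels and discount factors.

\end{document}
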